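# BOUNDEDLY MANY JUMPS SUFFICE FOR THE TRANSITION MATRICES OF MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a time-inhomogeneous Markov process on $k$ states in which all transitions are allowed. It is shown that every embeddable transition matrix is a product of at most $m_k$ Poisson matrices, where $m_k$ depends only on $k$. This solves the bang-bang problem in its uniform form, previously known for $k\le3$, and shows that the embeddable matrices form a semialgebraic set. No explicit value of $m_k$ is obtained. For panel data with fixed inspection times, it follows that beta process priors and compound Poisson priors, under mild bounds on their Lévy densities, give posterior contraction at the rate $(\log n/n)^{1/2}$ uniformly over the model.

*Key words and phrases.* Bang-bang problem, embedding problem, Lévy process, panel data, product integral.

## 1. Introduction.

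The transition counts of a Markov process on $\{1,\dots,k\}$ follow the multiplicative intensity model of Aalen (1978), with cumulative intensities $A_{ij}$. Kim (1999) proved that independent Lévy processes, including the beta processes of Hjort (1990), are conjugate priors for the $A_{ij}$ under continuous observation. He first treated priors with finitely many jumps. He then passed to infinitely many, which are needed if event times are to have full support.

Often the process is seen only at a few inspection times. The likelihood then depends on $A$ through finitely many transition matrices, and one may ask how many jumps are needed to produce them. A single jump contributes a *Poisson matrix*, a stochastic matrix with at most one nonzero off-diagonal entry. The question is therefore the bang-bang problem for stochastic matrices: is every embeddable matrix a finite product of Poisson matrices, and is the number of factors bounded?

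Johansen (1973b) proved finiteness for interior points of the embeddable set. For $k=3$, Johansen and Ramsey (1979) proved it for all points, with a bound that grows as the determinant tends to zero; see also Frydman (1980). Frydman (1983) found a $3\times3$ matrix that needs seven factors, and Robert (2026) showed that seven always suffice. Kulp et al. (2024) obtained a uniform bound for the analogous problem on planar polygons. To our knowledge, no bound has been published for matrices with $k\ge4$; see Baake and Sumner (2024) for background.

We prove that for every $k$ there is a bound depending on $k$ alone. It does not involve the determinant, so it also covers singular limits. This yields the algebraic description of the model, the existence of step function maximum likelihood estimators, and a posterior rate that is uniform up to the boundary.

Section 2 collects facts on transition matrices. Section 3 contains the main results, and Section 4 gives examples. The key proposition is proved in the Appendix.

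Inequalities and absolute values of matrices are entrywise. We write $\|\cdot\|$ for the operator norm, $s_j$ for the $j$th singular value, $E_{ij}$ for the matrix units and $\mathbf1$ for a column of ones.

## 2. Product integrals and Poisson matrices.

A *cumulative intensity* $A$ consists of finite, nondecreasing, right-continuous functions $A_{ij}$, $i\ne j$, on $[0,1]$. Their jumps have size at most 1, and no two of them jump at the same time. With $A_{ii}=-\sum_{j\neq i}A_{ij}$, the transition matrices are the product integrals $P_A(s,t)=\prod_{(s,t]}(I+dA)$ [Gill and Johansen (1990)]. A jump of $A_{ij}$ of size $u$ contributes the Poisson matrix
$$K_{ij}(u)=I+u(E_{ij}-E_{ii}),\qquad 0\le u\le1 .$$
Let $\bar{\mathscr E}_k$ be the closure of the set of finite products of Poisson matrices. It contains every $P_A(s,t)$.

A matrix is *embeddable* if it equals $P(0,1)$, where $\partial_tP(s,t)=P(s,t)Q(t)$, $P(s,s)=I$, and $Q$ is a bounded measurable intensity matrix. The embeddable set $\mathscr E_k$ consists of the nonsingular elements of $\bar{\mathscr E}_k$ [Goodman (1970), Johansen (1973a)].

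It is convenient to drop the row sum constraint. A *layer* is a nonnegative square matrix with at most one nonzero off-diagonal entry. Let $\mathscr S=\mathscr S_k$ be the closure in $GL_k$ of the products of nonsingular layers. The *length* of an element is the least number of layers in such a product, possibly infinite.

Dividing rows by their sums, successively from the right, turns a product of layers into a diagonal matrix times a product of Poisson matrices. So $\mathscr S$ consists of the embeddable matrices multiplied by positive diagonal matrices. It is closed under transposition. It contains the solutions of $\dot G=GU$, $G(0)=I$, for bounded $U$ with nonnegative off-diagonal entries.

We shall often use the identity
$$\begin{pmatrix}X&F\\0&X'\end{pmatrix}=\begin{pmatrix}I&0\\0&X'\end{pmatrix}\begin{pmatrix}I&F\\0&I\end{pmatrix}\begin{pmatrix}X&0\\0&I\end{pmatrix}.\tag{2.1}$$

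**Lemma 1.** *The following matrices lie in $\mathscr S$ and have length bounded in terms of $k$.*

(a) *Nonnegative triangular matrices with positive diagonal.*

(b) *$I+uv^T$ with $u,v\ge0$.*

(c) *$I+Y$ with $\rho W\le Y\le\rho'W$, where $W>0$, $W_{ii}=1$, $W_{ij}W_{jl}\le W_{il}$, and $\rho'$ and $\rho'^2/\rho$ are sufficiently small.*

**Proof.** Part (a) follows from (2.1). In (b) and (c), one step of Gaussian elimination has nonnegative multipliers and leaves a Schur complement of the same form. So the matrix is a product of two matrices as in (a). □

In particular, for small $\rho$ the ball of radius $\rho/2$ about $H_\rho=I+\rho\mathbf1\mathbf1^T$ lies in $\mathscr S$.

For a positive matrix $G$, put
$$\operatorname{diam}G=\max\log\frac{G_{ij}G_{i'j'}}{G_{ij'}G_{i'j}},\qquad \epsilon_r(G)=\inf\{\varepsilon:\ |Q-G|\le\varepsilon G\text{ for some }Q\text{ of rank}\le r\}.$$
Both are unchanged by positive diagonal factors, and $\epsilon_r$ is not increased by nonnegative factors. An *$\eta$-form* is a product $B_1DB_2$ in which $D$ is positive diagonal, $\|B_i\|\le1$, and the balls of radius $\eta$ about $B_1$ and $B_2$ lie in $\mathscr S$. Such $B_i$ have entries at least $\eta$ and satisfy $\|B_i^{-1}\|\le1/\eta$.

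## 3. Number of jumps and posterior distribution.

**Theorem 3.1.** *For every $k$ there is an integer $m_k$ such that every matrix in $\bar{\mathscr E}_k$ is a product of at most $m_k$ Poisson matrices.*

The main step is that a long product of positive matrices cannot lie on the boundary of $\mathscr S$. The induction requires a quantitative version.

**Proposition 3.1.** *For all $k$ and $L_0$ there are $N$ and $C$ with the following property. Let $G_1,\dots,G_N\in\mathscr S_k$ be positive, of length at most $L_0$, with $\operatorname{diam}G_j\le\kappa_*$, where $\kappa_*\ge1$. Then*
$$G_1\cdots G_N=XG^*X',$$
*where $X,X'\in\mathscr S_k$, $G^*$ is an $e^{-C\kappa_*}$-form, and $\epsilon_r(G^*)\le3\max_j\epsilon_r(G_j)$ for all $r$.*

Both statements are trivial for $k=1$, and we prove them together by induction. The Appendix proves Proposition 3.1 for $k$ states from both statements for fewer states. Here we deduce Theorem 3.1.

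Say that $G\in\mathscr S$ is *supported* by $M\ne0$ if, for some $c$,
$$\operatorname{tr}\{M(G'-G)G^{-1}\}\ge-c\|G'-G\|^2\qquad\text{for all }G'\in\mathscr S.\tag{3.1}$$
A supported matrix is a boundary point. If $G=G_1G_2G_3$ with factors in $\mathscr S$, then $G_2$ is supported by $G_1^{-1}MG_1$. Taking $G_1=G_2=I$ shows that $M\ge0$ and $M_{ii}=0$. The transpose of a supported matrix is supported.

The next lemma uses a second-order test in the spirit of Goh (1966).

**Lemma 2.** *A supported $P\in\mathscr E_k$ is a finite product of reducible elements of $\mathscr E_k$.*

**Proof.** Write $P=P(0,1)$. By compactness, it suffices to show that $P(t,t+h)$ and $P(t-h,t)$ are reducible for small $h$, for each $t$. By transposition it is enough to treat the first, and we may take $t=0$.

Suppose that $G=P(0,h)$ is irreducible for all $h>0$. Then the edges $(i,j)$ with $\int_0^hQ_{ij}>0$ for all $h$ form a strongly connected graph. Also (3.1) holds for $G$, with $M$ and $c$ independent of $h$.

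For such an edge, put $f=Q_{ij}/\int_0^hQ_{ij}$, and let $G_\eta\in\mathscr S$ be generated by $Q-\eta fE_{ij}$ on $[0,h]$, for small $|\eta|$. Since $E_{ij}^2=0$,
$$G_\eta G^{-1}=I-\eta Z+\eta^2O(h)+O(\eta^3),\qquad Z=E_{ij}+O(h).$$
Thus $\operatorname{tr}(MZ)=0$, and letting $h\to0$ gives $M_{ji}=0$.

Now let $x\notin\{i,j\}$ satisfy $M_{ix}=0$. Apply (3.1) to $(I+\eta E_{ij})(I+\theta\eta E_{xi})G_\eta$ with $\eta,\theta>0$. The first-order term vanishes, and the second-order term gives
$$-\theta M_{jx}+O(h)\ge-c'(\theta+O(h))^2 .$$
Letting $h\to0$ and then $\theta\to0$ gives $M_{jx}=0$. So for each $x$, the set $\{i:M_{ix}=0\}$ contains $x$ and is closed under the edges. Hence $M=0$, a contradiction. □

**Proof of Theorem 3.1.** The diagonal blocks of a reducible embeddable matrix are generated by the diagonal blocks of $Q$. By (2.1) and induction, reducible elements have length less than some $L_1=L_1(k)$.

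Let $P\in\mathscr E_k$ be supported. By Lemma 2 it has finite length. In a shortest representation, any $L_1$ consecutive factors have an irreducible product, so any $kL_1$ have a positive product. Take $N$ from Proposition 3.1 with $L_0=kL_1$. If the length were at least $NL_0$, then $P$ would be an interior point. So supported matrices have length less than $NL_0$.

Every boundary point of $\mathscr S$ in $GL_k$ is a limit of supported matrices. Indeed, a nearest point of $\mathscr S$ to a nearby outside point satisfies (3.1). The products of a fixed number of Poisson matrices form a compact set, so boundary points also have length at most $NL_0$.

Finally, let $P\in\mathscr E_k$, and take the largest $x\ge0$ with $(I-xE_{12})P\in\mathscr S$. This matrix is a boundary point, so $P$ has length at most $NL_0+1$. Compactness extends the bound to $\bar{\mathscr E}_k$. □

**Corollary 3.1.** *The sets $\mathscr E_k$ and $\bar{\mathscr E}_k$ are semialgebraic. Embeddability of a rational stochastic matrix is decidable.*

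**Proof.** The set $\bar{\mathscr E}_k$ is a finite union of polynomial images of a cube, so the Tarski–Seidenberg theorem applies [Bochnak, Coste and Roy (1998)]. A valid $m_k$ is found by searching for the first $m$ such that all products of $m+1$ Poisson matrices are products of $m$. Each such statement is decidable. □

Now let $n$ i.i.d. copies of the process, with a known initial distribution, be observed at fixed times $0=t_0<\dots<t_h=1$. Let $p_A$ be the law of one observed sequence, $\mathscr L_n(A)$ the likelihood and $d_H$ the Hellinger distance.

Under the prior $\Pi$, let the $A_{ij}$ be independent Lévy processes, without deterministic terms, with compensators $f_{ij}(t,x)\,dt\,dx$ on $[0,1]\times(0,1)$. Assume that, for some $c,C>0$ and $b\geq 0$,
$$f_{ij}(t,x)\ge c(1-x)^b,\qquad f_{ij}(t,x)\le C/x\ \ (x\le\tfrac12),\qquad \iint_{x>1/2}f_{ij}<\infty.\tag{3.2}$$

**Theorem 3.2.** *Under (3.2) there are constants $D$ and $D'$ such that, for all large $n$, every cumulative intensity $A_0$ and every data set,*
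$$\int\mathscr L_n(A)\,d\Pi(A)\ge n^{-D}\mathscr L_n(A_0).\tag{3.3}$$
*Moreover, for all large $n$,*
$$\sup_{A_0}\mathrm E_{A_0}\Pi\bigl\{d_H(p_A,p_{A_0})>D'(\log n/n)^{1/2}\bigm|\text{data}\bigr\}\le1/n .$$

**Proof.** Write each $P_{A_0}(t_{l-1},t_l)$ as a product of $m_k$ Poisson matrices. Assign to the factors consecutive time slots of equal length in $(t_{l-1},t_l)$. Put $\varepsilon=1/n$, and consider the following event.

- For each factor $K_{ij}(u)$, the process $A_{ij}$ has one jump in the slot, of size $u'\in(1-\varepsilon)u+(\varepsilon/3,2\varepsilon/3)$.
- There are no other jumps larger than $\varepsilon/3$.
- The remaining jumps add up to at most $C'\varepsilon$.

By (3.2), the Poisson distribution of the jumps and Markov's inequality, this event has probability at least a fixed power of $\varepsilon$, for a suitable $C'$. Now $K_{ij}(u')\ge(1-\varepsilon)K_{ij}(u)$ and $K_{ij}(x)\ge(1-x)I$. So $p_A\ge(1-C''/n)p_{A_0}$ on the event, which gives (3.3).

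The rest is the usual testing argument [Ghosal, Ghosh and van der Vaart (2000)]. Let $\hat p$ be the empirical law, which has $J=k^{h+1}$ cells. The method of types gives
$$\Pr_A\{d_H(\hat p,p_A)>\delta/2\}\le(n+1)^Je^{-n\delta^2/4}.$$
Split according to whether $d_H(\hat p,p_{A_0})>\delta/2$, and use (3.3). The expected posterior probability of $\{d_H>\delta\}$ is then at most $(1+n^D)(n+1)^Je^{-n\delta^2/4}$. □

## 4. Examples.

**Example 1.** *Beta and compound Poisson priors.* A beta process has
$$f(t,x)=a(t)c(t)x^{-1}(1-x)^{c(t)-1}.$$
It satisfies (3.2) when $a$ and $c$ are bounded away from 0 and $\infty$. So does a compound Poisson prior with $f$ bounded away from 0 and $\infty$. For panel data, Theorem 3.2 therefore gives the same rate with finitely or infinitely many jumps.

**Example 2.** *Reduction of an arbitrary prior.* The factorization in Theorem 3.1 has a semialgebraic, hence measurable, selection. So every prior on $A$ can be replaced by a prior on step functions with at most $m_k$ jumps between consecutive inspections. The joint law of the data and the matrices $P_A(t_{l-1},t_l)$ is unchanged, and so is the posterior of these matrices. The new prior need not be a Lévy process.

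**Example 3.** *Maximum likelihood.* Let the inspection times be noninformative but vary between subjects. The likelihood is a continuous function of the transition matrices between consecutive pooled times, and $\bar{\mathscr E}_k$ is compact. Hence a nonparametric maximum likelihood estimator exists. It can be chosen as a step function with at most $m_k$ jumps in each gap, whatever the sample size.

**Remark.** All transitions are allowed in the factorization. We make no claim for models with an arbitrary set of forbidden transitions.

# APPENDIX

Throughout, Theorem 3.1 and Proposition 3.1 are assumed for fewer than $k$ states.

## A.1. Circuits.

We draw a product of layers $T_1\cdots T_m$ as a graph, called a *circuit*. Its nodes are pairs $(i,t)$ of a *register* $i$ and a time $t$. Each positive entry $T_t(i,j)$ is the weight of a *wire* from $(i,t-1)$ to $(j,t)$.

A *window* $I=[s,t]$ has matrix $G(I)=G(s,t)=T_{s+1}\cdots T_t$. For nodes $x,y$, let $G(x,y)$ be the sum and $g(x,y)$ the maximum of the weights of the paths from $x$ to $y$. Then $g\le G\le2^mg$. Rescaling the nodes changes $G(I)$ by diagonal factors only.

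A possibly rectangular matrix has *width $w$* if, after reordering rows and columns, it is a submatrix of a product of $w\times w$ layers. Singular layers are allowed here. We use four facts.

- **(W1)** Products of matrices of width $w$ have width $w$. To see this, erase the unwanted registers and relabel those of the second factor.
- **(W2)** A submatrix of any layer, with at most $w$ rows and $w$ columns, has width $w$ and needs boundedly many layers.
- **(W3)** If $w<k$, boundedly many layers always suffice. To see this, discard the nodes that reach no output, normalize the rows and apply Theorem 3.1.
- **(W4)** Let a nonnegative block triangular matrix have diagonal blocks of sizes $r_a\times r_a$ and widths $k-\sum_{b\ne a}r_b$. Then it has width $k$, by (2.1).

**Lemma 3.** *For $w<k$ there are $N,C$ with the following property. Let $X=X_1\cdots X_N$, where the $X_j$ are positive and of width $w$, with $\operatorname{diam}X_j\le\kappa$ and $\epsilon_r(X_j)<\varepsilon$. Here $\kappa\ge1$ and $r\le w$. Then*
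$$|UDU'-X|\le e^{C\kappa}\varepsilon X$$
*for an $r\times r$ positive diagonal $D$ with largest entry 1, and matrices $U,U'$ such that:*

(a) *any two columns of $U$, and any two rows of $U'$, agree within a factor $e^{C\kappa}$;*

(b) *$U$ and $(I+Z)U'$ have width $w$ whenever $\|Z\|\le e^{-C\kappa}$.*

*If $r=w$ and all $X_j\in\mathscr S_w$, the matrices in* (b) *lie in $\mathscr S_w$.*

**Proof.** Repeating rows and columns, with the help of the unused registers, makes each $X_j$ a positive $w\times w$ matrix. This preserves diam and $\epsilon_r$. After relabelling registers, $X$ is a submatrix of the product of these matrices with diagonal 0–1 matrices in between. An arbitrarily small perturbation puts all factors in $\mathscr S_w$, where their lengths are bounded.

Apply Proposition 3.1, obtaining $G^*=B_1DB_2$. Scale $D$ so that its largest entry is 1. The entries of $G^*$ then lie between $e^{-2C\kappa}$ and 1, so the $(r+1)$th largest entry of $D$ is at most $e^{C'\kappa}\varepsilon$. Keep the $r$ largest entries, with the corresponding columns of $B_1$ and rows of $B_2$. Multiplying by the outer factors gives $U$ and $U'$. □

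## A.2. Nearly singular matrices.

The next lemma says that a temporarily empty register gives complete freedom over the small singular directions. The use of a spare state to rearrange the others also appears in Kulp et al. (2024).

**Lemma 4.** *Given $m$, there are $\rho_0,C$ such that the following holds for $\rho\le\rho_0$. Let $Q$ be a $k\times k$ matrix of rank $r$, with $\|Q\|\le1/\rho$, row sums at least $\rho$ and $s_r(Q)\ge\rho$. If $r=k$, suppose $Q\in\mathscr S$. If $r<k$, suppose $Q=UU'$, where $U$ has $r$ columns and both factors have width $k$ with at most $m$ layers. Then every $P$ with $\det P>0$ and $\|P-H_\rho QH_\rho\|\le\rho^C$ is a $\rho^C$-form.*

**Proof.** If $r=k$, write $P=(PH_\rho^{-1})H_\rho$ and rescale the two factors.

Let $r<k$, and call the last $l=k-r+1$ registers the *cluster*. Let $\pi_0$ be the uniform distribution on it. For a linear map $F$ on the zero-sum vectors of the cluster, let $\langle F\rangle$ act on row vectors as $F$ there, while fixing $\pi_0$ and the other registers.

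Between $U$ and $U'$ a register is empty, so any reordering can be carried out there by boundedly many layers. We can also spread one occupied register over the cluster and merge it again. After row normalization,
$$Q=\Delta P_1\langle0\rangle P_2,$$
where $\Delta$ is diagonal and $P_1,P_2$ are products of boundedly many Poisson matrices.

Replace each jump size $u$ by $\min(u,1-\rho^{C_0})$, obtaining nonsingular $P_1',P_2'$. For large $C_0$, the matrices $Q$ and $Q'=\Delta P_1'\langle0\rangle P_2'$ have rank $r$ and are so close that $Q=(I+Y_1)Q'(I+Y_2)$ with $\|Y_i\|\le\rho^2$. Hence
$$H_\rho QH_\rho=B_1\langle0\rangle B_2,\qquad B_1=H_\rho(I+Y_1)\Delta P_1',\quad B_2=P_2'(I+Y_2)H_\rho .$$
Balls of radius $\rho^{C_1}$ about $B_1$ and $B_2$ lie in $\mathscr S$. If $C$ is large, block elimination gives
$$P=B_1(I+Y_3)\langle F\rangle(I+Y_4)B_2,$$
with $Y_3,Y_4,F$ smaller than any prescribed power of $\rho$, and $\det F>0$. It remains to write $\langle F\rangle=B_3DB_4$, with $D$ diagonal and $B_3,B_4\in\mathscr S$ of bounded norm and bounded inverse.

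Work inside the cluster. Use the inner product for which the vectors $e_j-e_1$ are orthonormal. Every rotation $O$ is a product of boundedly many rotations close to the identity. Also $\langle(1-c)I\rangle$ is an interior point of $\mathscr S_l$ for small $c>0$. Hence $\langle tO\rangle\in\mathscr S$ for all $O$ and a small fixed $t$.

Write $F=\frac12t^2O_1\operatorname{diag}(\sigma)O_2$ with $0<\sigma_j\le1$. Let $\Gamma$ have rows $e_1$ and $(1-\sigma_j)e_1+\sigma_je_j$. It is a nonnegative unipotent triangular matrix times a diagonal matrix. Then
$$\langle F\rangle=\langle tO_1\rangle\,\Gamma\,\langle tO_2\rangle\,\tfrac12(I+\mathbf1\pi),$$
where the probability vector $\pi=\pi_0+O(t)$ is chosen so that the product fixes $\pi_0$. This is the required factorization. □

## A.3. Highways.

Suppose that Proposition 3.1 fails for some $L_0$. For each $n$, take a counterexample with $N=C=n$, and write it as a circuit on a window $J=J_n$. Every window of a certain fixed length has a positive matrix.

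A *refinement* consists in passing to a subsequence and to subwindows whose lengths tend to infinity. Such subwindows are called *long*. The length $m$ of $J$ can be made to grow as slowly as we please. All statements below are for large $n$. We write $\omega$ for quantities tending to infinity. We shall obtain the conclusion of the proposition with bounded $C$, which is a contradiction.

For paths $\gamma^\alpha=(\gamma^\alpha_t)$ and $I=[s,t]$, put $\Lambda_{\alpha\beta}(I)=-\log g(\gamma_s^\alpha,\gamma_t^\beta)$.

**Lemma 5.** *After refinement and rescaling of nodes, there are a constant $L$ and paths $\gamma^1,\dots,\gamma^q$, called highways, whose wires have weight 1. They satisfy $\Lambda_{\alpha\alpha}=0$ and $\Lambda_{\alpha\beta}(J)\to\infty$ for $\alpha\ne\beta$. Whenever $[s,s+L]$ lies between the times of $x$ and $y$,*
$$g(x,y)\le e^{O(1)}\max_\beta g(x,\gamma^\beta_{s+L})\,g(\gamma_s^\beta,y).\tag{A.1}$$

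**Proof.** A *$q$-system with gap $\tau$* in a window consists of initial nodes $x_\alpha$ and final nodes $y_\alpha$, $\alpha\le q$, such that
$$\prod g(x_\alpha,y_{\sigma(\alpha)})\le e^{-\tau}\prod g(x_\alpha,y_\alpha),\qquad \prod g(x_\alpha,y_\alpha)>0,$$
for every permutation $\sigma\ne\mathrm{id}$. Take $q$ maximal such that some refinement has $q$-systems with $\tau\to\infty$. Let $\gamma^\alpha$ be a best path from $x_\alpha$ to $y_\alpha$.

These paths are disjoint, since otherwise two could exchange their tails. Rescale so that their wires have weight 1. Every cycle of the matrix $(g(x_\alpha,y_\beta))$ through at least two indices has weight at most $e^{-\tau}$. A further constant rescaling of each highway makes the off-diagonal entries at most $e^{-\tau/q}$.

By maximality, there are $L'$ and $\tau_0$ such that no window of length $L'$ has a $(q+1)$-system with gap $\tau_0$. Let $\pi$ be a best path from $x$ to $y$. If it meets a highway in $[s,s+L]$, then (A.1) holds.

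Otherwise, in each subwindow of length $L'$, some cyclic exchange among $\pi,\gamma^1,\dots,\gamma^q$ loses at most a factor $e^{-\tau_0}$. This cycle must involve $\pi$. For large $L$, the same cycle, of order $j$ say, occurs in $j$ disjoint subwindows. Perform it in all of them. Every path returns to its own endpoint, and none gains weight. So the new path from $x$ to $y$ loses at most $e^{-j\tau_0}$, and it meets a highway. □

The functions $\Lambda_{\alpha\beta}(I)$ decrease as $I$ grows. If $I$ contains one of the $G_j$, then $0\le\Lambda_{\alpha\beta}(I)\le\kappa_*+O(1)$.

If $q=1$, then (A.1) shows that windows of a fixed length have bounded diameter. By the contraction theorem of Birkhoff (1957), $G(J)$ tends to $\mathbf1\mathbf1^T$ after diagonal scaling. Lemma 4 with $r=1$ then gives the conclusion. From now on $q\ge2$.

## A.4. Exchanges on a single scale.

In this section $X\preceq Y$ means $X\le e^{o(\kappa)}Y$, and $\asymp$ means that both inequalities hold.

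**Lemma 6.** *Consider circuits of nonsingular layers of length $m\to\infty$, in which all windows of some fixed length have positive matrices. Let $m\log m=o(\kappa)$. Suppose that:*

(i) *there are paths $\gamma^\alpha$, of weight $\asymp1$ on every window, for which* (A.1) *holds with $e^{o(\kappa)}$ in place of $e^{O(1)}$;*

(ii) *$\Lambda_{\alpha\beta}(I)/\kappa\to d_{\alpha\beta}\in[0,\infty)$ for all long $I$, where $d_{\alpha\alpha}=0$ and not all $d_{\alpha\beta}$ vanish.*

*Then, after a refinement and on any further refinement, $G=G(J)$ has the following property. For each $\epsilon>0$ there is $C$ such that, whenever $|E-I|\,G\le e^{-\epsilon\kappa}G$, the matrix $EG$ is an $e^{-C\kappa}$-form up to positive diagonal factors.*

**Proof.** *Step 1: classes and rank.* The $d_{\alpha\beta}$ satisfy the triangle inequality. Call $\alpha$ and $\beta$ equivalent if $d_{\alpha\beta}+d_{\beta\alpha}=0$. There are at least two classes. Choose one path from each, and index these by $a,b,c$. Let $\psi_b$ be the average of $d_{cb}$ over $c$, and put
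$$v_a(x)=e^{-\psi_a\kappa}g(\gamma_0^a,x),\qquad f_b(x)=e^{\psi_b\kappa}g(x,\gamma_m^b),\qquad W_{ab}=e^{-(d_{ab}+\psi_a-\psi_b)\kappa}.$$
Then $W_{aa}=1$ and $W_{ab}W_{bc}\le W_{ac}$. For some fixed $\theta\in(0,1)$, we have $W_{ab}\le e^{-10\theta\kappa}$ whenever $a\ne b$.

Keep these functions and pass to the middle third of the window. From (i) and (ii),
$$v_a(x)g(x,y)f_b(y)\preceq W_{ab},\qquad f_aW_{ab}\preceq f_b,\qquad W_{ab}v_b\preceq v_a,\tag{A.2}$$
$$G(x,y)\preceq\max_af_a(x)v_a(y).\tag{A.3}$$
The first bound in (A.2) includes $x=y$. The bound (A.3) holds when $x$ and $y$ are at least $L$ apart in time. When they are the ends of a long window, it can be reversed. To see this, apply (A.1) just after $x$ and just before $y$, and join the two highways in between by (ii).

Let $v=\max v_a$ and $f=\max f_a$. Define
$$\hat G(x,y)=\frac{G(x,y)}{f(x)v(y)},\qquad \check G(x,y)=v(x)G(x,y)f(y).$$
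For long windows, $e^{-O(\kappa)}\le\hat G\preceq1$. For three consecutive windows, the matrix $\hat G$ of their union factors as $\hat G\check G\hat G$.

Take $r$ maximal such that $\|\wedge^r\hat G(J)\|\succeq1$ on some refinement, and pass to its middle third. By maximality, $\|\wedge^{r+1}\hat G(I)\|\le e^{-c\kappa}$ on all windows of some fixed length, for some $c>0$. Exterior powers are submultiplicative and $vf\preceq1$. So for every long $I$, both $\hat G(I)$ and $\check G(I)$ satisfy
$$s_r\succeq1,\qquad s_{r+1}\le e^{-\omega\kappa}.\tag{A.4}$$

*Step 2: territories.* The *territory* of class $a$ is the set of nodes with $v_af_a\ge e^{-\theta\kappa}$. Nodes with $v_af_a\succeq1$, such as those of $\gamma^a$, are *core* nodes. By (A.2) the territories are disjoint, and $v=v_a$, $f=f_a$ on territory $a$.

A wire is *crossing* unless both its ends lie in one territory. Let $G_a(I)$ be the matrix formed by the paths that stay in territory $a$. We claim that, for long $I$,
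$$G_a(x,y)\asymp f_a(x)v_a(y).\tag{A.5}$$
The upper bound follows from (A.2) and (A.3).

For the lower bound, follow a best path from $x$ to $\gamma^a_m$ as far as a node $z$ one third of the way through $I$. This path stays in the territory. By (A.3),
$$f_a(x)\preceq f_b(x)v_b(z)f_a(z)$$
for some $b$. Multiplying by $v_a(x)$ and using (A.2) forces $b=a$, so $z$ is a core node. In the same way, reach a core node $z'$ backward from $y$. A best path from $z$ to $z'$ has weight $\asymp f_a(z)v_a(z')$, so it consists of core nodes. This proves (A.5).

Paths that use a crossing wire contribute $\preceq e^{-\theta\kappa}$ to each entry of $\check G$. So by (A.4), $\check G_a(I)$ has $r_a$ singular values $\succeq1$ and the others are $\preceq e^{-\theta\kappa}$, where $\sum r_a=r$. Shrinking $I$ cannot decrease any $r_a$, so the $r_a$ do not depend on $I$. The factorization $\hat G_a\check G_a\hat G_a$ now gives $\epsilon_{r_a}(G_a(I))\preceq e^{-\theta\kappa}$.

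Let $l_a\ge r_a$ be the least number of nodes of territory $a$ at any one time. Refine so that $\sum l_a$ is maximal. Then each $l_a$ is attained in every window of some fixed length. The matrices $G_a(I)$ have width
$$k_a=k-\sum_{b\ne a}l_b<k .$$

Consider a stretch from which all crossing wires have been deleted. Let each class wait at the first time it occupies $l_a$ registers. Then run the classes one at a time, each up to the last such time. Call the matrices of these runs the *middle factors*. Finally let the classes resume their original schedules. By (W1)–(W3), this computes the same matrix with width $k$ and boundedly many layers.

For a long stretch, split each middle factor into $N$ long pieces and apply Lemma 3 with a diameter bound $o(\kappa)$. The middle factor equals $U_aU_a'$ up to a relative error $\preceq e^{-\theta\kappa}$. Here $U_a$ has $r_a$ columns, and after normalization
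$$U_a(x,j)\asymp f_a(x),\qquad U'_a(j,y)\asymp v_a(y).\tag{A.6}$$
The diagonal matrix of Lemma 3 has been absorbed into $U_a$; its entries are $\succeq1$ because $s_{r_a}(\hat G_a)\succeq1$. Both $U_a$ and $(I+Z)U'_a$ have width $k_a$ for $\|Z\|\le e^{-o(\kappa)}$.

If $r=k$, every territory has exactly $r_a$ nodes at each time and the matrices $G_a$ are nonsingular. So no diagonal wire is crossing, and the territories are fixed sets of registers. In this case no relabelling occurs, here or below, and the matrices constructed lie in $\mathscr S$.

*Step 3: prescribing the crossing wires.* Prescribe multipliers in $[0,1]$ for all crossing wires of $J$. We claim that all but a bounded number $e_0$ of them can be imposed while changing $G$ by a relative error $\preceq e^{-3\theta\kappa/4}$. The exceptional multipliers are at most $m+1$.

Leave unchanged the wires within $L$ of the ends. For another crossing wire $e$, from $z$ to $z'$ with weight $w$, put
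$$Z_{ab}(e)=v_a(z)\,w\,f_b(z').$$
Then $Z_{ab}\preceq W_{ab}$, $Z_{cc}\le e^{-\theta\kappa}$ and $Z_{ac}Z_{cb}=Z_{ab}Z_{cc}$.

Divide these wires into boundedly many families. In each family, the wires are more than $L$ apart in time. For each $(a,b)$, their values $Z_{ab}$ either agree within $e^{\theta\kappa/4}$ or are all below $e^{-\kappa}\min W$. By (A.2), (A.3) and its reverse, the paths from $x$ to $y$ through two wires $e,e'$ of one family have total weight
$$\preceq\max_{a,b,c}f_a(x)Z_{ac}(e)Z_{cb}(e')v_b(y)\preceq e^{-3\theta\kappa/4}G(x,y).$$
Multipliers up to $m+1$ do not affect this bound, since $m\log m=o(\kappa)$.

Up to this error, then, the matrix is affine in the multipliers of one family, with nonnegative coefficient matrices $D_e$. If $c_e$ are the prescribed values, Carathéodory's theorem writes $\sum(1-c_e)D_e$ as a nonnegative combination of at most $k^2+1$ of the $D_e$, with the same sum of coefficients. Add these coefficients to the corresponding $c_e$. Treating the families in turn proves the claim.

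We now choose the multipliers. Fix a small $\delta<\theta$ and put $\xi=e^{-\delta\kappa}$. By (ii), for $a\neq b$, every window of a large fixed length contains a path from a node $x$ of $\gamma^a$ to a node $y$ of $\gamma^b$ whose weight $w$ satisfies
$$v_a(x)\,w\,f_b(y)\ge\xi W_{ab}.$$
This path cannot visit distinct territories in the order $c,c',c$. Otherwise (A.2) would bound the left side by $e^{3\theta\kappa+o(\kappa)}W_{ab}W_{cc'}W_{c'c}$.

A *group* is a sequence of adjacent windows $S_0,R_1,S_1,\dots,R_h,S_h$. The $S_i$ are long. There is one $R_i$, of the above fixed length, for each ordered pair $(a,b)$ of classes, including $a=b$. If $a\ne b$, select such a path in $R_i$. Give multiplier $\xi$ to the wire by which it first enters each new territory, and multiplier 1 to its other crossing wires.

Place $e_0+1$ disjoint groups in $J$, and give multiplier 0 to all remaining crossing wires. The modified circuit has boundedly many crossing wires, and one group contains no exceptional wire.

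*Step 4: a ball of short circuits.* In each $S_i$ of that group, replace the middle factors by $U_aU_a'$. This creates $h+1$ cuts at which only $r$ registers are in use, $r_a$ of them for class $a$. Let $T_1,\dots,T_h$ be the $r\times r$ matrices between successive cuts.

For a matrix whose rows and columns carry classes, put
$$\|Z\|_W=\max|Z_{jj'}|/W_{a(j)a(j')}.$$
This norm is submultiplicative up to a constant.

Each $T_i$ is block triangular for some ordering of the classes. By (A.2) and (A.6), its off-diagonal part has $W$-norm $\preceq\xi$. If $R_i$ belongs to the pair $a\ne b$, all entries of block $(a,b)$ are $\succeq\xi^{k+1}W_{ab}$. The diagonal blocks have entries $\asymp1$, to which crossing wires contribute $\preceq e^{-\theta\kappa}$. Delete that contribution.

We obtain
$$G'=UTU',\qquad T=T_1\cdots T_h,\qquad |G'-G|\le e^{-\theta\kappa/2}G.$$
By Step 2, $U$ and $U'$ have width $k$ with boundedly many layers. From now on, rescale the two ends of $J$ so that $G=\hat G$.

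By (A.4), $\check G(J)$ has an $r\times r$ minor of absolute value $\succeq1$. Its rows $\mathcal X$ and columns $\mathcal Y$ are core nodes, $r_a$ of each class. The matrices $G'_{\mathcal{XY}}$, $U_{\mathcal X}$, $T_i$ and $U'_{\mathcal Y}$ have $W$-norm $\preceq1$. The first is the product of the others, so all their determinants are $\succeq1$ in absolute value. By the cofactor formula, their inverses also have $W$-norm $\preceq1$.

If $R_i$ belongs to $a\ne b$, we may perturb block $(a,b)$ of $T_i$ by any matrix of $W$-norm at most $\xi^{k+2}$, and (W4) still applies. If $R_i$ belongs to $(a,a)$, Step 2 allows the same in block $(a,a)$.

The derivative of the product $T$ with respect to these perturbations is within $e^{o(\kappa)}\xi$ of an invertible blockwise map whose inverse has norm $\preceq1$. Its second derivative is $\preceq1$. The inverse function theorem gives
$$\|\tilde T-T\|_W\le\xi^{k+3}\ \Longrightarrow\ \tilde T\text{ has width }k\text{ with boundedly many layers}.\tag{A.7}$$

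*Step 5: matching the target.* Put $\varepsilon=\exp\{-\min(\epsilon,\theta)\kappa/4\}$, and choose $\delta$ so small that $\varepsilon^{1/4}\le\xi^{k+3}$.

The hypothesis on $E$ implies $\det E>0$ and $\epsilon_j(EG)\le3\epsilon_j(G)$ for all $j$. By (A.4), $EG$ is within $e^{-\omega\kappa}$ of a matrix $Q_0$ of rank $r$. Put $\rho=e^{-C_2\kappa}$ and $Q=H_\rho^{-1}Q_0H_\rho^{-1}$. For large $C_2$ we have $|Q-G'|\le\varepsilon G$.

Identify $\mathcal X$ with $\mathcal Y$, preserving classes, and put $R=G'_{\cdot\mathcal Y}$. By (A.2) and the two-sided form of (A.3), $R(x,y)\asymp f_{a(y)}(x)/f(x)$. Define
$$\bar U=RR_{\mathcal X}^{-1}=UU_{\mathcal X}^{-1},\qquad \bar Q=Q_{\cdot\mathcal Y}Q_{\mathcal{XY}}^{-1}.$$
Then $|\bar Q-\bar U|\preceq\varepsilon R$. Let $Y$ vanish outside the columns $\mathcal X$, and equal
$$\varepsilon^{1/2}R+(\bar Q-\bar U)(I+\varepsilon^{1/2}R_{\mathcal X})$$
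on those columns. There $Y\asymp\varepsilon^{1/2}R$. By Lemma 1(c) and (2.1), $I+Y$ lies in $\mathscr S$ and has bounded length. By construction,
$$(I+Y)\bar U=\bar Q(I+\varepsilon^{1/2}R_{\mathcal X}).$$

Do the same on the right, and use $Q=Q_{\cdot\mathcal Y}Q_{\mathcal{XY}}^{-1}Q_{\mathcal X\cdot}$. This gives
$$Q=(I+Y)\,U\tilde TU'\,(I+Y'),\qquad \|\tilde T-T\|_W\preceq\varepsilon^{1/2}.$$
By (A.7), $Q$ satisfies the hypotheses of Lemma 4 with a bounded number of layers. That lemma, applied to $P=EG$, completes the proof. □

## A.5. Separated scales and proof of Proposition 3.1.

Return to the circuits of Lemma 5, and put $\Lambda^+(I)=\max\Lambda_{\alpha\beta}(I)$.

Call a refinement *regular* if $\Lambda^+(I)=O(\Lambda^+(J))$ for all windows $I$ of some fixed length. In that case put $\kappa=\Lambda^+(J)$. By a diagonal argument, refine so that the limit of $\sum\Lambda_{\alpha\beta}(J)/\kappa$ is maximal and each term converges. By monotonicity, hypothesis (ii) of Lemma 6 then holds. Lemma 6 with $E=I$ gives the conclusion of the proposition. So assume that no refinement is regular.

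*Choice of scales.* Given $\lambda\to\infty$, call $(\alpha,\beta)$ a *unit pair* if $\Lambda_{\alpha\beta}(I)=O(\lambda)$ on all windows of some fixed length. After refinement, every other pair has $\Lambda_{\alpha\beta}(J)/\lambda\to\infty$.

Choose $\lambda$ and the refinement to maximize the number of unit pairs, subject to there being a nonunit pair. Such choices exist, by taking $\lambda$ to grow slowly. The unit pairs form a transitive relation. Enlarge $L$ to cover their fixed length. Let $\Lambda^-(I)$ be the minimum of $\Lambda_{\alpha\beta}(I)$ over the nonunit pairs.

We claim that, after refinement and possibly transposition, the following holds.

> **(V)** For every $R$ there is $R'$ such that each window of length $R'$ contains a window $I'$, followed later by a window $I$ of length $R$, with $\Lambda^-(I)\ge R\Lambda^+(I')$.

Otherwise there is a refinement in which, for some $R$, no such pair occurs in either time order. Let $J_1,J_2$ be its halves, and put $\lambda'=\Lambda^+(J_1)$.

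Every window of length $R$ in $J_2$ has $\Lambda^-\le R\lambda'$. If a refinement of $J_2$ had $\Lambda^+/\lambda'\to\infty$, the scale $\lambda'$ would give more unit pairs, contrary to maximality. So $\Lambda^+(I)=O(\Lambda^+(J_1))$ on windows of fixed length in $J_2$. By symmetry, $\Lambda^+(J_1)=O(\Lambda^+(J_2))$. Thus $J_2$ is regular, a contradiction. This proves the claim.

Shorten $J$ so that $m=o(\lambda)$. Rescale each node $x$ by $\sum_\beta G(x,\gamma^\beta_m)$, and discard the ends of $J$. The layers become Poisson matrices $K_t$, and highway weights change by factors $e^{O(m)}$.

Let $p_t=\sum_\alpha G(\gamma_0^\alpha,\cdot)$ at time $t$, so that $p_t=p_{t-1}K_t$. For $x$ at time $s$ and $y$ at time $t\ge s+L$, (A.1) gives, up to factors $e^{O(\lambda)}$,
$$\max_\beta G(x,\gamma^\beta_t)\gtrsim1,\qquad G(x,y)\lesssim p_t(y)\lesssim\max_\beta G(\gamma_s^\beta,y).\tag{A.8}$$

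Put $\nu=q^2+1$. Repeated use of (V) gives nested windows $I_1\supset\dots\supset I_{\nu+1}$, with slowly growing lengths $m_j\to\infty$. It also gives windows $I_j'\subset I_j$, $j\le\nu$, that start at least $3L$ after the start of $I_j$ and precede $I_{j+1}$. With
$$a_j=\Lambda^-(I_j),\qquad b_j=\Lambda^+(I'_j)\ge a_j,\qquad b_0=\{\lambda\Lambda^-(J)\}^{1/2},$$
we can arrange that
$$a_j\ge m_j^{m_j^2}\,b_{j-1},\qquad j=1,\dots,\nu+1.\tag{A.9}$$

*The innermost window.* Put $\kappa=(b_\nu a_{\nu+1})^{1/2}$. At each time $t$ of $I_{\nu+1}$, insert the factor $I+e^{-\kappa}\mathbf1p_t$, written as boundedly many layers by Lemma 1(b).

Between original times, this adds to $G(x,y)$ the term $e^{-\kappa+o(\kappa)}p_t(y)$. By (A.8), the enlarged circuit satisfies the hypotheses of Lemma 6. Here $d=0$ for unit pairs and $d=1$ for the others.

Let $[u,t^*]$ be the window given by that lemma, trimmed so that its ends are original times and $u-4L\in I_{\nu+1}$. Its enlarged matrix is
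$$G^+=e^{\vartheta_0\mathbf1p_u}G(u,t^*),\qquad \vartheta_0=e^{-\kappa+o(\kappa)}.$$

Define $F_s(x,\beta)=G(x,\gamma^\beta_{t^*})$ for $x$ at time $s$. Define $V^*(\beta,y)=G(\gamma^\beta_{u-4L},y)$ for $y$ at time $u$. Put $\Sigma=F_uV^*$. The reverse of (A.3) gives $\Sigma G^+\le e^{o(\kappa)}G^+$. So Lemma 6 applies to $e^{-\zeta\Sigma}G^+$ whenever $|\zeta|\le\vartheta_0^{1/2}$.

It remains to remove the inserted factors by changing the earlier part of the circuit. Let $s_1$ be the start of $I_1$.

**Lemma 7.** *There are $X\in\mathscr S$ and $|\zeta|\le\vartheta_0^{1/2}$ such that*
$$Xe^{-\zeta\Sigma}e^{\vartheta_0\mathbf1p_u}=G(s_1,u).$$

**Proof.** At each time $t\in[s_1,u]$, insert $\exp\{Z_t\operatorname{diag}(p_t)\}$, where $Z_t$ has nonnegative off-diagonal entries. Call the resulting product $X_Z\in\mathscr S$. For $\tau>0$, minimize
$$-\vartheta+\sum_t\|Z_t\|_F^2+\zeta^2+\tau\bigl\|X_Ze^{-\zeta\Sigma}e^{\vartheta\mathbf1p_u}-G(s_1,u)\bigr\|_F^2$$
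over $Z$, $\zeta$ and $\vartheta\in[0,\vartheta_0]$, where $\|\cdot\|_F$ is the Frobenius norm. At a minimizer, $\|Z_t\|_F$ and $|\zeta|$ are at most $\vartheta_0^{1/2}$. If $\vartheta=\vartheta_0$ for every $\tau$, the lemma follows by letting $\tau\to\infty$. Suppose instead that $\vartheta<\vartheta_0$.

*The multipliers.* Define $M_t$ by requiring that an inserted factor $I+Y$ at time $t$ change the last term by $\operatorname{tr}(M_tY)$, to first order. Measure matrices at time $t$ by $|M|_t=p_t|M|\mathbf1$. Conjugation by any of the exponential factors changes $M$ by at most $e^{-\kappa/2+o(\kappa)}|M|_t$ in this norm.

The derivative in $\vartheta$ shows that $\max_t|M_t|_t\ge1/2$. Normalize this maximum to 1, and put $\delta=e^{-\kappa/3}$. The derivatives in $Z_t$ show that the negative part and the diagonal of $M_t$ have norm $o(\delta)$, so we delete them. Up to errors of norm $O(\delta)$,
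$$M_t\ge0,\quad M_t(i,i)=0,\quad M_sG(s,t)=G(s,t)M_t,\quad p_tM_t\mathbf1=1.\tag{A.10}$$
The derivative in $\zeta$ shows that
$$\Gamma=V^*M_uF_u\ge0\qquad\text{satisfies}\qquad\operatorname{tr}\Gamma=O(\delta).$$
By (A.8), the largest entry of $\Gamma$ is $e^{O(\lambda)}$ from above and below. By (A.8) and (A.10), $M_s\le e^{O(\lambda)}$ for $s\le u-L$, up to an error of norm $O(\delta)$. In what follows, all errors are multiplied on the left by vectors at most $e^{O(\lambda)}p_t$.

*A gap in the scales.* Since $\Gamma$ has $q^2$ entries, there is $j\le\nu$ for which none lies in $[e^{-2b_j},e^{-2b_{j-1}})$. Call the entries above this interval *large*; at least one is.

By (A.9) and the pigeonhole principle, there is $\mu\ge2b_{j-1}$ with $m_j^{10}\mu\le a_j$ such that every wire of $I_j$ has weight either at least $e^{-\mu}$ or below $\exp(-m_j^{10}\mu)$. Call the latter wires *small*. Each layer has at most one small wire. For the rest of the proof, $\preceq$ allows a factor $\exp\{O(m_j\mu)\}$.

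Let $s_0$ be the start of $I_j$. Put $V_s(\alpha,x)=G(\gamma^\alpha_{s_0},x)$, and let $V_s^\circ$ be the same matrix with the small wires deleted. Its nonzero entries are $\succeq1$, and $V_s-V_s^\circ\le m_j\exp(-m_j^{10}\mu)$.

Let $z$ and $x$ be nodes of $I_j$, with $z$ at least $3L$ earlier than $x$, and $x$ at a time $s\le u$. Then
$$G(z,\gamma^\alpha_{t^*})\succeq1\ \text{ and }\ V_s^\circ(\alpha,x)>0\quad\Longrightarrow\quad G(z,x)\succeq1.\tag{A.11}$$
Indeed, by (A.1), $z$ reaches some highway $\beta$ within time $L$, and $x$ is reached from some highway $\beta'$ within time $L$, both with weight $\succeq1$. The pairs $(\beta,\alpha)$ and $(\alpha,\beta')$ must be unit pairs. Hence so is $(\beta,\beta')$, which proves (A.11).

Next, for $s_0+3L\le s\le u-L$,
$$\Gamma_{\beta\alpha}\text{ large and }V_s^\circ(\alpha,x)>0\quad\Longrightarrow\quad(V_s^\circ M_s)(\beta,x)\succeq1.\tag{A.12}$$
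To see this, note that $(V_uM_uF_u)_{\beta\alpha}\succeq1$. By (A.10), some $z$ at time $s_0$ has $M_{s_0}(\gamma^\beta_{s_0},z)\succeq1$ and $G(z,\gamma^\alpha_{t^*})\succeq1$. By (A.11) and (A.10), $(V_sM_s)(\beta,x)\succeq1$. Replacing $V_s$ by $V_s^\circ$ has a negligible effect.

*A quantity that cannot decay.* Put
$$\phi(s)=\operatorname{tr}(V_s^\circ M_sF_s).$$
At $s=s_0+3L$, apply (A.12) to a large entry, with $x=\gamma_s^\alpha$. The window $I_j'$ is still ahead, so
$$\phi(s_0+3L)\succeq e^{-b_j}.$$
At $s=u-L$, apply (A.11) with $z=\gamma^\alpha_{u-4L}$. Together with (A.10), this gives
$$\phi(u-L)\preceq\operatorname{tr}\Gamma+\delta\preceq e^{-2b_j}.$$

We show that, between these two times,
$$\phi(s)\preceq\phi(s+1)+e^{-2b_j}.\tag{A.13}$$
If the layer $K_{s+1}$ has no small wire, this follows from (A.10). Otherwise let its small wire run from $x$ to $x'$ with weight $w$. Up to $O(\delta)$ errors, (A.10) and (A.1) give
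$$\phi(s)-\phi(s+1)=w\sum_\alpha V_s^\circ(\alpha,x)(M_{s+1}F_{s+1})(x',\alpha)\preceq w\sum_{\alpha,\beta}V_s^\circ(\alpha,x)F_{s+1}(x',\beta)\Gamma_{\beta\alpha}.$$
The entries of $\Gamma$ that are not large contribute $\preceq e^{-2b_j}$. By (A.12), each remaining term is
$$\preceq w\,(V_s^\circ M_s)(\beta,x)\,F_{s+1}(x',\beta).$$

For each register $y$ other than that of $x$, row $y$ of $K_{s+1}$ is a unit vector. Hence $wM_s(y,x)\le M_{s+1}(y,x')$, up to the error in (A.10), and $V_s^\circ(\beta,y)\le V^\circ_{s+1}(\beta,y)$. The register of $x$ contributes nothing, because $M_s$ has zero diagonal. So the term is at most
$$(V^\circ_{s+1}M_{s+1})(\beta,x')\,F_{s+1}(x',\beta)\le\phi(s+1),$$
up to a negligible error. This proves (A.13).

Iterating (A.13) at most $m_j$ times gives
$$e^{-b_j}\le\exp\{O(m_j^2\mu)\}\,e^{-2b_j}.$$
This is impossible, because $m_j^2\mu=o(a_j)$ and $a_j\le b_j$. □

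By Lemma 7,
$$G(s_1,t^*)=X\,e^{-\zeta\Sigma}G^+ .$$
By Lemma 6, $e^{-\zeta\Sigma}G^+$ is an $e^{-C\kappa}$-form up to diagonal factors, and $\kappa\le\kappa_*+O(1)$. For every $r$,
$$\epsilon_r(e^{-\zeta\Sigma}G^+)\le3\epsilon_r(G^+)\le3\epsilon_r(G(u,t^*))\le3\max_j\epsilon_r(G_j),$$
since $[u,t^*]$ contains one of the $G_j$. Thus the conclusion of Proposition 3.1 holds with bounded $C$ in this last case as well, and the proof is complete. □
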